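# Three Geometries for Relative Similarity: The Symmetric Discrepancies That Can Be Tested from One Reference Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative test based on the maximum mean discrepancy (MMD) decides which of two generative models is closer to a reference distribution, and each reference observation gives it unbiased evidence. We determine which other notions of closeness share this property. Consider a continuous symmetric discrepancy that vanishes only between equal distributions, on a space with at least four points. We prove that it admits a strictly unbiased relative test from one reference observation if and only if it ranks models like a Euclidean, spherical or hyperbolic distance between kernel embeddings. No smoothness, convexity or triangle inequality is assumed. If the models are seen only through a fixed number of samples, a reweighted MMD is the only possibility. If the models are also scored separately, the MMD itself is the only possibility. Outside the three geometries, there are conditional model comparisons with one reference per prompt in which no valid test has power above its level, however many prompts are collected. Finally, on finite spaces with at least four points, no continuous discrepancy with such a test, symmetric or not, tracks an integral probability metric within a better factor than the best MMD.

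## 1 Introduction

Model selection for generative models requires a notion of distance to the data, and a way to decide from samples which model is closer. Bounliphone et al. (2016) supplied both for the MMD. They observed that other two-sample statistics, such as those of Friedman–Rafsky and Rosenbaum, are hard to turn into relative tests, and they attributed this to the combinatorial nature of the null distributions. This leaves open whether the MMD is merely a convenient choice, or whether the problem forces it.

Their construction has a special feature, visible in their Appendix A.3. When two squared MMDs are subtracted, the term involving pairs of reference points cancels. What remains is an average over single reference observations. The comparison therefore survives the pooling of data from different sources. It also applies to conditional models, where each prompt may come with only one real response.

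In this work, we find all continuous symmetric discrepancies whose rankings can be tested in this way, on spaces with at least four points. There are exactly three families, one for each geometry of constant curvature. A kernel is part of the conclusion, although none is assumed. Access to a fixed number of model samples eliminates the two curved families. Separate scoring of the models then determines the expectation of the test statistic: it must be the difference of squared MMDs used by Bounliphone et al.

The closest earlier results show that a *symmetric Bregman divergence* is quadratic (Boissonnat et al., 2010; Cilingir et al., 2020; Tsuchida and Nielsen, 2026; see also Waghmare and Ziegel, 2025). Similarly, Frongillo et al. (2022) show that a divergence is the expectation of a fixed-sample loss only if it is a polynomial, and Bińkowski et al. (2018) rule out unbiased estimation of the Fréchet inception distance. These results concern the *values* of a discrepancy. A relative test depends only on the *order* in which it places the models, and this order is unchanged by an arbitrary increasing transformation for each reference distribution. The answer to the ordinal question is different, since it includes curved geometries. Bousquet et al. (2019) and Aiyer et al. (2026) study approximate comparison from many identically distributed observations, which is a complementary question.

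The geometric precedent is Busemann's (1955) theorem that geodesic spaces with flat bisectors have constant curvature. That theorem starts from a metric with well-behaved geodesics, whereas we start from a continuous function. Our proof also uses a representation of rankings by additive scores, in the spirit of Gilboa and Schmeidler (2003) and Azrieli (2011).

Section 2 gives the definitions. Section 3 states the classification and the uniqueness of the relative MMD statistic. Section 4 treats the standard discrepancies and approximate rankings. Section 5 applies the results to conditional generative models. The longer proofs are in the appendices.

## 2 Background Material

We work in either of two settings.

* **(F)** $\mathcal X$ is finite with at least four points, and $\mathcal P$ is the set of strictly positive distributions on $\mathcal X$.
* **(W)** $\mathcal X$ is a separable metric space with at least four points, and $\mathcal P$ is the set of all Borel probability measures, with the weak topology.

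Setting (F) allows discrepancies that blow up at the boundary of the simplex. Results hold in both settings unless stated otherwise.

**Definition 1** (MMD; Gretton et al., 2012). Let $k$ be a bounded measurable positive semidefinite kernel. Its mean embeddings satisfy $\langle\mu_P,\mu_Q\rangle=\iint k\,dP\,dQ$, and $\operatorname{MMD}(P,Q)=\|\mu_P-\mu_Q\|$.

For a reference distribution $P$ and models $Q,R$, the statistic of Bounliphone et al. has expectation

$$
\operatorname{MMD}^2(P,Q)-\operatorname{MMD}^2(P,R)=\|\mu_Q\|^2-\|\mu_R\|^2-2\langle\mu_P,\mu_Q-\mu_R\rangle. \tag{1}
$$

The right-hand side is affine in $P$.

**Definition 2** (Discrepancy). A *discrepancy* is a continuous function $d:\mathcal P\times\mathcal P\to[0,\infty)$ such that $d(P,Q)=0$ if and only if $P=Q$. Its *nulls* are the sets

$$
\mathcal N(Q,R)=\{P\in\mathcal P:\ d(P,Q)\le d(P,R)\}.
$$

Two discrepancies are *equivalent* if they have the same nulls. A discrepancy is *symmetric* if $d(P,Q)=d(Q,P)$.

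By (1), the nulls of the MMD are convex: a model that is at least as good on two data sources is at least as good on their mixture. Total variation behaves differently. Take

$$
P_1=(.6,0,.4,0),\quad P_2=(0,.6,.4,0),\quad Q=(0,0,1,0),\quad R=(.3,.3,0,.4).
$$

Each $P_i$ is at distance $0.6$ from $Q$ and $0.7$ from $R$. Their average is at distance $0.6$ from $Q$ and $0.4$ from $R$. This is a form of Simpson's paradox.

## 3 Classification of testable discrepancies and the resulting test statistics

**Problem 1** (Relative similarity for a general discrepancy). Test $\mathcal H_0:d(P,Q)\le d(P,R)$ against $\mathcal H_1:d(P,Q)>d(P,R)$ at a level $\alpha\in(0,1)$. A possibly randomized test is *strictly unbiased* if its rejection probability is at most $\alpha$ throughout $\mathcal H_0$, and greater than $\alpha$ throughout $\mathcal H_1$.

Let $k$ be a kernel as in Definition 1, let $w$ be a bounded continuous function on $\mathcal X$, and let $\kappa\in\{-1,0,1\}$. Write

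$$
w_P=\mathrm E_P\,w,\qquad c_P=\big(w_P^2+\kappa\|\mu_P\|^2\big)^{1/2}.
$$

Define the following distances, where the side conditions must hold for all $P\in\mathcal P$:

$$
\begin{aligned}
d_0(P,Q)&=\Big\|\frac{\mu_P}{w_P}-\frac{\mu_Q}{w_Q}\Big\|, && w_P>0,\\[2pt]
d_{1}(P,Q)&=\arccos\frac{w_Pw_Q+\langle\mu_P,\mu_Q\rangle}{c_Pc_Q}, && c_P>0,\\[2pt]
d_{-1}(P,Q)&=\operatorname{arcosh}\frac{w_Pw_Q-\langle\mu_P,\mu_Q\rangle}{c_Pc_Q}, && w_P>\|\mu_P\|.
\end{aligned}\tag{2}
$$

These are a Euclidean, a spherical and a hyperbolic distance. When $w$ is positive, $d_0$ is an MMD between the reweighted distributions $wP/w_P$ and $wQ/w_Q$. All three are discrepancies on Euclidean space when $k$ is the Gaussian kernel and $w\equiv2$.

**Theorem 1.** *For a symmetric discrepancy $d$, the following are equivalent.*

*(a) For every $Q,R$, there is a strictly unbiased test based on one observation from $P$. The test may depend on $Q$ and $R$ in any way.*

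*(b) All nulls of $d$ are convex.*

*(c) $d$ is equivalent to one of the distances in (2).*

If $\psi$ is a test as in (a), then $\mathcal N(Q,R)=\{P:\mathrm E_P\psi\le\alpha\}$, which gives (b). To see that (c) implies (a), put

$$
s_Q(P)=\begin{cases}
w_P\|\mu_Q\|^2/w_Q^2-2\langle\mu_P,\mu_Q\rangle/w_Q, & \kappa=0,\\[2pt]
-\big(\kappa\, w_Pw_Q+\langle\mu_P,\mu_Q\rangle\big)/c_Q, & \kappa=\pm1.
\end{cases}\tag{3}
$$

For fixed $P$, this is a strictly increasing function of $d_\kappa(P,Q)$. It is also the expectation under $P$ of a bounded function $s_Q(x)$. For small $\epsilon>0$, we may therefore reject with probability $\alpha+\epsilon(s_Q(X)-s_R(X))$. With $m$ reference observations, a binomial test applied to the $m$ decisions has level $\alpha$ and is consistent.

The substance of the theorem is that (b) implies (c), which we prove in Appendix A. Convex nulls first give a convex function whose tangent planes rank the models. Symmetry forces concentric spheres to be parallel. Equally spaced points on a line then produce Pascal hexagons, so the graph of the convex function is a conic over every short segment. Finally, these conics fit together into a single quadric, and the type of the quadric is $\kappa$.

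A generative model is usually available only through its samples. Below, $X\sim P$, $Y_{1:n}\sim Q^{\otimes n}$ and $Z_{1:n}\sim R^{\otimes n}$ are independent.

**Theorem 2.** *Let $d$ be a symmetric discrepancy.*

*(i) There are $n$ and a single test $\psi(X,Y_{1:n},Z_{1:n})$ that is strictly unbiased over all $P,Q,R$ if and only if $d$ is equivalent to a distance of the form $d_0$. In that case $n=2$ suffices.*

*(ii) There are $n$ and a bounded measurable score $g$ such that, for all $P,Q,R$,*

$$
\mathrm E\,g(X,Y_{1:n})\le \mathrm E\,g(X,Z_{1:n})\iff d(P,Q)\le d(P,R)
$$

*if and only if $d$ is equivalent to an MMD. For every such $g$, the difference of the two expectations equals (1) for some kernel.*

The score in (ii) can be taken to be $k(y_1,y_2)-2k(x,y_1)$. For (i), use the bounded statistic

$$
\begin{aligned}
&w(z_1)w(z_2)\big[w(x)k(y_1,y_2)-2w(y_2)k(x,y_1)\big]\\
&\qquad-w(y_1)w(y_2)\big[w(x)k(z_1,z_2)-2w(z_2)k(x,z_1)\big].
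\end{aligned}
$$

Its expectation is $w_Q^2w_R^2\,(s_Q(P)-s_R(P))$, so it gives a test as before. Necessity is proved in Appendix B.1.

## 4 Consequences for the standard discrepancies

One criterion excludes most of the symmetric discrepancies in common use.

**Corollary 1.** *Let $\mathcal X$ have four points, and let $d$ be a symmetric discrepancy in setting (W). Suppose that, for some point $x$ and function $f$, the value $d(\delta_x,Q)$ depends on $Q$ only through $\mathrm E_Qf$. Then some null of $d$ is not convex.*

The proof is in Appendix B.2. The criterion applies in the following cases.

* With $f=\mathbf 1_{\{x\}}$, it covers total variation, Hellinger distance and Jensen–Shannon divergence.
* With the same $f$, it covers $\sum_y(P(y)-Q(y))^2/(P(y)+Q(y))$. This divergence determines the limits of the Friedman–Rafsky and cross-match statistics for equal sample sizes (Henze and Penrose, 1999; Arias-Castro and Pelletier, 2016).
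* With $f=\operatorname{dist}(x,\cdot)^p$, it covers the Wasserstein distances $W_p$, $1\le p<\infty$.
* With $f=|x-\cdot|^2$, it covers the Fréchet inception distance on four affinely independent feature vectors.

A nonconvex null on four points remains nonconvex on every larger space.

One might hope to follow such a distance approximately, using a cleverly chosen asymmetric criterion. In setting (F), a finite integral probability metric that separates distributions is a norm $\|P-Q\|_*$. For $\Lambda\ge1$, say that $d$ *tracks* this norm within a factor $\Lambda$ if

$$
\Lambda\|P-Q\|_*<\|P-R\|_*\ \Longrightarrow\ d(P,Q)\le d(P,R).
$$

**Theorem 3.** *In setting (F), some discrepancy with convex nulls, symmetric or not, tracks $\|\cdot\|_*$ within a factor $\Lambda$ if and only if there is a kernel with*

$$
\operatorname{MMD}(P,Q)\le\|P-Q\|_*\le\Lambda\operatorname{MMD}(P,Q)\qquad\text{for all }P,Q.
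$$

The proof is in Appendix B.3. Thus the best factor is exactly the Euclidean distortion of the norm, and an MMD attains it. The competitors include the log-likelihood and every continuous strictly proper scoring rule.

For total variation on $K$ points, the $j=\lfloor K/2\rfloor$ vectors $\delta_{2i}-\delta_{2i-1}$ have norm one, and all their signed sums have norm $j$. Averaging the squared MMD over the signs gives

$$
\Lambda\ge\sqrt{\lfloor K/2\rfloor}.
$$

The same bound holds for $W_1$ on every $K$-point metric space, because that normed space contains an isometric copy of $\ell_1^j$ (Khan et al., 2020). By contrast, the pairwise Scheffé rule for total variation has half-spaces as its population decision regions and achieves the factor 3 (Devroye and Lugosi, 2001). The growing factor is the cost of requiring all comparisons to come from one discrepancy.

## 5 Model Selection for Conditional Generative Models

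For conditional models, the preceding results decide whether a consistent test exists at all. We observe $m$ independent prompts $T_i$, uniform on $[0,1]$. Each comes with $L$ independent reference responses from $P_{T_i}$, where $t\mapsto P_t\in\mathcal P$ is an unknown step function. We take the models $Q,R$ to be known and independent of the prompt, which only strengthens the impossibility statements.

### 5.1 One Reference per Prompt

Let $\mathcal H_0^{\rm all}$ state that $d(P_t,Q)\le d(P_t,R)$ for every $t$. The null hypotheses obtained by comparing means, medians or maxima over prompts all contain this one.

**Theorem 4.** *Let $d$ be a symmetric discrepancy and let $L=1$.*

*(i) Suppose that $d$ is equivalent to a distance in (2). Then for all $Q,R$ there are level-$\alpha$ tests of $\mathcal H_0^{\rm all}$ whose power tends to one as $m\to\infty$ whenever $d(P_t,Q)>d(P_t,R)$ for every $t$.*

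*(ii) Otherwise, there are $P,Q,R$ with $d(P,Q)>d(P,R)$ such that, for every $m$, every level-$\alpha$ test of $\mathcal H_0^{\rm all}$ has power at most $\alpha$ against $P_t\equiv P$.*

*Proof.* For (i), the variables $s_Q(X_i)-s_R(X_i)$ are bounded and i.i.d. Their mean is nonpositive under the null and positive under the alternative. Hoeffding's inequality gives the tests.

For (ii), Theorem 1 gives $P_1,P_2\in\mathcal N(Q,R)$ with $P=\lambda P_1+(1-\lambda)P_2\notin\mathcal N(Q,R)$. Divide $[0,1]$ into $J$ equal cells. Independently assign $P_1$ to each cell with probability $\lambda$, and $P_2$ otherwise. Every resulting step function satisfies the null. Given prompts in distinct cells, the responses are i.i.d. from $P$. Two prompts share a cell with probability at most $m^2/(2J)$, so the power is at most $\alpha+m^2/(2J)$. Let $J\to\infty$. ∎

The conclusion in (ii) has the same form as the hardness theorem of Shah and Peters (2020) for conditional independence.

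### 5.2 Several References per Prompt

For the mean over prompts, we can treat every $L$. Put $\Delta(P)=d(P,Q)-d(P,R)$. Call the mean discrepancy *testable with $L$ references* if the following holds for all $Q,R$, all $\epsilon>0$ and all compact $C\subset\mathcal P$. For some $m$, a test distinguishes $\int\Delta(P_t)\,dt\le-\epsilon$ from $\int\Delta(P_t)\,dt\ge\epsilon$, with error probability at most $1/3$, over all step functions with values in $C$.

**Theorem 5.** *In setting (F), the mean of a symmetric discrepancy $d$ is testable with $L$ references if and only if*

$$
d(P,Q)=\iint h\;d(P^{\otimes L}-Q^{\otimes L})\,d(P^{\otimes L}-Q^{\otimes L})
$$

*for a symmetric function $h$ on $\mathcal X^L\times\mathcal X^L$, which need not be positive semidefinite.*

*Proof.* If $d$ has this form, then $\Delta(P)$ is the expectation of a bounded function of $L$ references. Averaging over prompts gives a test.

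Conversely, suppose that $\Delta$ is not a polynomial of degree at most $L$. By finite-dimensional duality, there are finitely supported priors $\pi_0,\pi_1$ on $\mathcal P$ with equal moments up to order $L$ and $\int\Delta\,d\pi_0<\int\Delta\,d\pi_1$. Since $\Delta(Q)<0<\Delta(R)$, we can mix both priors with the same atom at $Q$ or $R$ so that the integrals become $-2\epsilon$ and $2\epsilon$, for some $\epsilon>0$.

Assign distributions to $J$ cells independently from either prior. As $J\to\infty$, the corresponding hypothesis holds with probability tending to one. The two laws of the data agree unless two prompts share a cell. Thus no $m$ suffices.

Testability therefore makes every $\Delta$ a polynomial of degree at most $L$. Fix $O\in\mathcal P$ and put

$$
B(P,Q)=\tfrac12\big[d(P,O)+d(O,Q)-d(P,Q)\big].
$$

This function is symmetric and is a polynomial of degree at most $L$ in each argument. Hence $B(P,Q)=\iint h\,dP^{\otimes L}dQ^{\otimes L}$ for a symmetric $h$. Since $B(P,P)=d(P,O)$, we have $d(P,Q)=B(P,P)+B(Q,Q)-2B(P,Q)$. ∎

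In particular, no fixed number of references suffices for the mean total variation, Hellinger or Jensen–Shannon discrepancy, since none is a polynomial.

### 5.3 Discussion

Two of the scores in (3) are familiar. The case $\kappa=1$ is a kernel version of the spherical score (see Gneiting and Raftery, 2007), and the case $\kappa=0$ uses the weighting construction of Holzmann and Klar (2017). Their Bregman divergences are generally asymmetric, which is why characterizations based on values miss them. Theorem 1 says that adding the hyperbolic family completes the list.

Our results do not rule out large-sample tests for other distances when all references come from one distribution. Nor do they rule out conditional tests under a quantitative smoothness assumption on $t\mapsto P_t$. Spaces with fewer than four points are not covered.

## 6 Conclusion

On spaces with at least four points, we have classified the continuous symmetric discrepancies that admit strictly unbiased relative tests from one reference observation. Up to equivalence, they are the Euclidean, spherical and hyperbolic kernel distances. If each model is scored separately from a fixed number of its samples, the expected difference of scores must be a difference of squared MMDs. Under these requirements, the quantity estimated by Bounliphone et al. is the only possible one, and only the kernel remains to be chosen.

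## A Detailed Derivation of the Classification

In Sections A.1–A.5, $\Omega\subset\mathbb R^N$ is open and convex with $N\ge3$, and $d$ is a discrepancy on $\Omega$ with convex nulls. Symmetry is assumed from Section A.3 onward. A *sphere about $p$* is a level set of $d(p,\cdot)$, while *ball* always means Euclidean ball.

### A.1 Bisectors Are Hyperplanes

First, $d(p,\cdot)$ is strictly increasing along rays from $p$. Indeed, let $q'$ lie strictly between $p$ and $q$, and suppose that $d(p,q)\le d(p,q')$. Then $\mathcal N(q,q')$ contains $p$ and $q$, hence $q'$, which is absurd.

We call this property *radial monotonicity*. Its proof works on any convex domain. Together with continuity, it shows that each sphere of positive radius in $\Omega$ is locally a continuous graph over the directions from its centre.

**Lemma 1.** *For $q\ne r$, there is a unique affine function $\ell_{qr}$ with unit gradient $n_{qr}$ that has the same sign as $d(\cdot,q)-d(\cdot,r)$ on $\Omega$. It depends continuously on $(q,r)$.*

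*Proof.* The bisector $T(q,r)=\mathcal N(q,r)\cap\mathcal N(r,q)$ is closed and convex, and it meets the segment $[q,r]$. We show that its interior is empty. Suppose that $p$ is an interior point, and let $\Sigma$ be the sphere about $p$ through $r$.

*Claim.* Let $y\in\Sigma\setminus\{r\}$, and suppose that $W=\operatorname{int}T(y,r)$ contains $p$. Then

$$
E=\{x\in\Sigma:\ d(\cdot,x)=d(\cdot,r)\text{ on }W\}
$$

is open and closed in $\Sigma$.

Closedness is clear. Let $x_0\in E$. Since $y,r\in E$, we can choose $y_0\in E\setminus\{x_0\}$. Take an open ball $B$ about $x_0$ such that $d(b,x)<d(b,y_0)$ for all $b,x\in B$. This ball is disjoint from $W$. For $x\in B$, consider the open set

$$
U_x=\{p'\in W:\ d(p',x)<d(p',x_0)\}.
$$

We check that $U_x$ is closed in $W$. Let $p_j\in U_x$ tend to $p'\in W$. For small $\eta>0$ and large $j$, the point $p''=p_j+\eta(p_j-x_0)$ lies in $W$, and $p'\in\operatorname{conv}(B\cup\{p''\})$. Moreover $p''\in U_x$, since otherwise $\mathcal N(x_0,x)$ would contain $p''$ and $x_0$, hence $p_j$.

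For every $\tilde x$ near $x$, the null $\mathcal N(\tilde x,y_0)$ therefore contains $B$ and $p''$. It follows that $d(p',\tilde x)\le d(p',y_0)=d(p',x_0)$. Choosing $\tilde x$ beyond $x$ on the ray from $p'$ gives $p'\in U_x$.

Thus each $U_x$ is empty or equals $W$. If $x\in B\cap\Sigma$, then $p\notin U_x$, so $d(\cdot,x)\ge d(\cdot,x_0)$ on $W$. If $\tilde x$ is obtained by moving $x$ slightly towards $p$, then $p\in U_{\tilde x}$, so $U_{\tilde x}=W$. Letting $\tilde x\to x$ gives the opposite inequality. Hence $x\in E$, which proves the claim.

Let $\Sigma_0$ be the connected component of $r$ in $\Sigma$. The point $r$ is not isolated in $\Sigma_0$. The claim with $y=q$ shows that $p\in\operatorname{int}T(y,r)$ for every $y\in\Sigma_0\setminus\{r\}$. Applying the claim to each such $y$ and taking closures gives

$$
d(\cdot,x)=d(\cdot,r)\quad\text{on }T(y,r),\qquad x\in\Sigma_0.
$$

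Since $T(y,r)$ meets $[y,r]$, letting $y\to r$ gives $d(r,x)=0$ for all $x\in\Sigma_0$. This is a contradiction.

The two nulls are now relatively closed convex sets with nonempty disjoint interiors, and they cover $\Omega$. They are therefore the two sides of a separating hyperplane. For continuity, note that every subsequential limit of $\ell_{q_jr_j}$, as $(q_j,r_j)\to(q,r)$, weakly separates the two strict sides for $(q,r)$. It must therefore equal $\ell_{qr}$. ∎

We will use the following consequence.

**(T)** If $\ell_{qr}$ and $\ell_{qs}$ are linearly independent and have a common zero in $\Omega$, then $\ell_{rs}=a\ell_{qr}+b\ell_{qs}$ with $a,b\ne0$.

Indeed, $\ell_{rs}$ vanishes on their common zero set in $\Omega$, so it lies in their span. If a coefficient vanished, two of the three bisectors would coincide, and transitivity would make all three coincide.

### A.2 Representation by Scores

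This step adapts the additive representation of Gilboa and Schmeidler (2003). Their diversity axiom is not available here, so we give a proof.

**Lemma 2.** *There is a strictly convex $C^1$ function $\phi$ such that $d$ is equivalent to*

$$
D(p,q)=\phi(p)-\phi(q)-\nabla\phi(q)\cdot(p-q).
$$

*It is unique up to a positive factor and an affine term.*

*Proof.* A *representation* on an open set $U\subset\Omega$ is a family of affine functions $(S_q)_{q\in U}$ such that $S_q-S_r$ is a positive multiple of $\ell_{qr}$ for all distinct $q,r\in U$.

We have $n_{xa}\cdot(a-x)>0$. Hence the map $a\mapsto n_{xa}$ on $\{|a-x|=\epsilon\}$ is homotopic to the outward normal map, and it takes every unit value.

*Uniqueness.* The image of a representation is consequently not contained in a line. Let $S,S'$ be two representations on $U$, and write $S'_q-S'_r=\lambda(q,r)(S_q-S_r)$. The three ratios in a nondegenerate triangle are equal. Collinear triples can be compared through a fourth point off their line. Thus $\lambda$ is constant:

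$$
S'_q=\lambda S_q+A\quad\text{for some }\lambda>0\text{ and a fixed affine function }A. \tag{4}
$$

*Local existence.* Fix $x$. Choose $a_1,a_2,a_3$ at Euclidean distance $\epsilon$ from $x$ such that the vectors $e_i=n_{xa_i}$ are orthonormal. Let $U$ be a much smaller ball about $x$ on which $|n_{qa_i}-e_i|<1/10$.

For distinct $q,r\in U$, discard an index maximizing $|n_{qr}\cdot e_i|$, and call the other two indices $i,j$. Then $(n_{qr}\cdot e_i)^2+(n_{qr}\cdot e_j)^2\le2/3$. Hence each of the triples

$$
(\ell_{qa_1},\ell_{qa_2},\ell_{qa_3}),\qquad(\ell_{qr},\ell_{qa_i},\ell_{qa_j})
$$

has a matrix of gradients whose least singular value is at least $1/4$. All the zero sets pass within $\epsilon$ of $x$. For small $\epsilon$, each triple therefore has a common zero in $\Omega$.

By (T), we can choose nonzero multiples $A_i$ of $\ell_{xa_i}$ such that $A_1-A_2$ is parallel to $\ell_{a_1a_2}$ and $A_1-A_3$ is parallel to $\ell_{a_1a_3}$. Again by (T),

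$$
\ell_{a_2a_3}\in\operatorname{span}(A_2,A_3)\cap\operatorname{span}(A_1-A_2,A_1-A_3)=\mathbb R(A_2-A_3).
$$

For $q\in U$, property (T) now shows that the three lines $A_i+\mathbb R\ell_{qa_i}$ meet pairwise, away from their base points $A_i$. Their directions are independent, so they meet in a single point $S_q$. This point depends continuously on $q$.

For $q,r,i,j$ as above, write $S_q-S_r=(S_q-A_i)-(S_r-A_i)$. By (T), this is a nonzero element of $\operatorname{span}(\ell_{qr},\ell_{qa_i})$. The same holds with $j$ in place of $i$, so $S_q-S_r$ is a nonzero multiple of $\ell_{qr}$. The multiplier is continuous on the connected set of distinct pairs. After a change of sign if needed, $S$ is a representation on $U$.

*Continuation.* By (4), local representations continue uniquely along paths. Since $\Omega$ is simply connected, we obtain a continuous family $(S_q)_{q\in\Omega}$ that is a representation on a neighbourhood of each point. Call these neighbourhoods *charts*.

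Put $\phi(p)=-S_p(p)$. Within a chart, $\phi(p)\ge-S_q(p)$, with equality only for $p=q$. Thus $\phi$ is locally, and hence globally, strictly convex. It has a continuous selection of subgradients, so it is $C^1$. Its Bregman divergence is $D(p,q)=\phi(p)+S_q(p)$.

*Distant pairs.* Fix $r$. Call $q\ne r$ *good* if $S_{q'}-S_r$ vanishes on $T(q',r)$ for all $q'$ near $q$. The good set is open and contains a punctured neighbourhood of $r$.

Suppose that $v,v'\ne r$ share a chart, that $v$ is good, and that some $p_0$ is equidistant from $v,v',r$. We show that $v'$ is good. Take $v''$ near $v'$ and $p\in T(v'',r)$ near $p_0$. Radial monotonicity gives $\tilde v$ near $v$ with $d(p,\tilde v)=d(p,r)$. Then

$$
S_{v''}(p)=S_{\tilde v}(p)=S_r(p).
$$

This holds on a relatively open piece of the bisector, hence on all of it.

Now let $q\ne r$ be a limit of good points. Choose $p\in T(q,r)$. In a chart containing $q$, choose $a\ne q$ close to $q$ on the same sphere about $p$. The bisector $T(q,a)$ meets $[q,a]$, whereas $T(a,r)$ does not. These two hyperplanes therefore cross transversally at $p$. So $T(q',a)$ meets $T(a,r)$ for every $q'$ near $q$. Taking $q'$ good shows that $a$ is good, and then that $q$ is good.

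Since $\Omega\setminus\{r\}$ is connected, all its points are good. Thus $S_q-S_r$ is a multiple of $\ell_{qr}$ for all $q\ne r$. Both functions are negative at $q$, so the multiple is positive. Uniqueness of $\phi$ follows from (4). ∎

### A.3 Concentric Spheres Are Parallel

From here on, $d$ is symmetric. The divergence $D$ need not be.

The map $\nabla\phi$ is continuous and injective, hence a homeomorphism onto an open set. In the coordinate $u=\nabla\phi(r)$, we have

$$
D(p,r)=\phi(p)+\phi^*(u)-p\cdot u,
$$

where $\phi^*$ is the convex conjugate. This is a convex $C^1$ function of $u$ with gradient $r-p$.

Fix a point of $\Omega$. Take a neighbourhood $V$ of it such that $\nabla\phi(V)$ is an open ball, and take a closed ball $B_0\subset V$ centred at the point. Choose a smaller concentric open ball $U$ and a number $t_0$ such that

$$
d(p,r)<t_0\le d(p,z)\qquad\text{for }p,r\in U,\ z\in\partial B_0.
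$$

For $p\in U$, every sphere about $p$ of radius in $(0,t_0)$ is then a compact connected radial graph inside $B_0$.

**Lemma 3.** *Let $p,q,r,q',r'\in U$, with $q$ strictly between $p$ and $r$, and $q'$ strictly between $p$ and $r'$. If $d(p,q)=d(p,q')$ and $d(q,r)=d(q',r')$, then $d(p,r)=d(p,r')$.*

*Proof.* Put $s=d(p,q)$. When $s<d(p,z)<t_0$, let $\pi(z)$ be the point of $[p,z]$ with $d(p,\pi(z))=s$. Set $f(z)=d(\pi(z),z)$, which is continuous.

Let $x\ne\pi(z)$ lie on the sphere of radius $s$ about $p$. The affine function $\ell_{x\pi(z)}$ vanishes at $p$ and is positive at $\pi(z)$, so it is positive at $z$. By symmetry of $d$,

$$
f(z)\le d(x,z)\qquad\text{whenever }d(p,x)=s. \tag{5}
$$

Let $\gamma$ be a path in the domain of $f$ that is $C^1$ in the coordinate $u$, and along which $D(p,\cdot)$ has negative derivative. At $z=\gamma(t)$, the gradients $z-p$ and $z-\pi(z)$ are positively proportional. Thus $D(\pi(z),\cdot)$ also has negative derivative along $\gamma$ at time $t$. By (5) and Lemma 2, for small $h>0$,

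$$
f(\gamma(t+h))\le d(\pi(z),\gamma(t+h))<d(\pi(z),z)=f(\gamma(t)).
$$

The minimum of $f\circ\gamma$ is therefore attained only at the final point.

On the domain of $f$, the direction of $u-\nabla\phi(p)$ and the value of $D(p,\cdot)$ form $C^1$ polar coordinates. This follows from convexity and the implicit function theorem. Hence such a path leads from $z$ to $z'$ whenever $d(p,z)>d(p,z')$, and then $f(z)>f(z')$. Since $f(r)=f(r')$, the conclusion follows. ∎

### A.4 Pascal's Hexagon

**Lemma 4.** *There is a positive function $c$ on $U$ such that $D(p,q)/c(p)$ is symmetric on $U\times U$.*

*Proof.* Put $\rho(p,q)=D(p,q)/D(q,p)$ for $p\ne q$, and $\rho(p,p)=1$. An *$\epsilon$-chain* is a sequence $z_0,z_1,\dots$ in $U$, ordered along a line, with $d(z_i,z_{i+1})=\epsilon$. Lemma 3 and induction on $j$ give

$$
d(z_i,z_{i+j})=d(z_i,z_{i-j}). \tag{6}
$$

*Step 1: a conic over each segment.* Parametrize a compact segment $I\subset U$ affinely, and restrict $\phi$ to it. Write the tangent at $t$ as $z\mapsto\phi'(t)z+\beta(t)$, and put

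$$
\sigma(t)=(\phi'(t),\beta(t))\in\mathbb R^2.
$$

The tangents at $t<t'$ cross above a point $z\in(t,t')$. The chord from $\sigma(t)$ to $\sigma(t')$ then has direction $(1,-z)$. In particular, no three points of $\sigma(I)$ are collinear.

Take an $\epsilon$-chain in $I$ and put $\sigma_a=\sigma(z_{2a})$. By (6) and Lemma 2, the tangents at $z_{2a}$ and $z_{2b}$ cross above $z_{a+b}$. So the direction of the chord $\sigma_a\sigma_b$ depends only on $a+b$.

Label any six consecutive points $\sigma_a$ by $0,\dots,5$. The hexagon with vertices $1,2,5,0,3,4$ has parallel opposite sides:

$$
12\parallel03,\qquad25\parallel34,\qquad50\parallel41.
$$

The converse of Pascal's theorem states that six points, no three collinear, lie on a conic if the three intersections of opposite sides of their hexagon are collinear. Here the intersections lie on the line at infinity. Five of the points determine the conic, so all the $\sigma_a$ lie on a single conic.

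As $\epsilon\to0$, maximal chains become dense in $I$. Normalize the equations of their conics and pass to a convergent subsequence. The limiting conic contains $\sigma(I)$. It is nondegenerate, because $\sigma(I)$ is infinite and has no three collinear points.

*Step 2: ratios on a line.* Let $C$ be the symmetric matrix of this conic, and put $\hat\sigma=(1,\sigma)$. We have

$$
D(t',t)=(\phi(t'),-t',-1)\cdot\hat\sigma(t)\ge0,
$$

with equality at $t=t'$. For interior $t'$, the line with coordinates $(\phi(t'),-t',-1)$ thus supports the conic arc at $\sigma(t')$. It is therefore the tangent there, so these coordinates equal $a(t')C\hat\sigma(t')$ for a nonzero scalar $a(t')$. It follows that $\rho(t',t)=a(t')/a(t)$. Hence

$$
\rho(p,q)\rho(q,r)=\rho(p,r)\qquad\text{for collinear }p,q,r\in U. \tag{7}
$$

This also shows that $\rho$ is continuous on the diagonal. If $z,z'\to p$, choose $y$ collinear with them at a fixed small Euclidean distance from $z$. Then $\rho(z,z')=\rho(z,y)/\rho(z',y)\to1$.

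*Step 3: ratios on different lines.* Let $e_\epsilon(p)$ be the value of $D(p,\cdot)$ on the sphere $d(p,\cdot)=\epsilon$. By symmetry of $d$,

$$
d(z,z')=\epsilon\ \Longrightarrow\ \rho(z,z')=e_\epsilon(z)/e_\epsilon(z'). \tag{8}
$$

Given distinct $p,q\in U$, take a maximal $\epsilon$-chain in $[p,q]$ starting at $p$. Its last point $z$ satisfies $d(z,q)<\epsilon$. By (7) and (8), $\rho(p,z)=e_\epsilon(p)/e_\epsilon(z)$.

If $z\ne q$, the sphere of radius $\epsilon$ about $z$ meets the line through $z,q$ on both sides of $T(z,q)$. Being connected, the sphere contains a point $y$ with $d(z,y)=d(q,y)=\epsilon$. As $\epsilon\to0$, both $z$ and $y$ tend to $q$, so

$$
e_\epsilon(z)/e_\epsilon(q)=\rho(z,y)\rho(y,q)\longrightarrow1.
$$

Therefore $\rho(p,q)=\lim_{\epsilon\to0}e_\epsilon(p)/e_\epsilon(q)$, and (7) holds for all triples. Take $c(p)=\rho(p,o)$ for any fixed $o\in U$. ∎

### A.5 The Quadric

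Fix $o\in U$ and translate it to $0$. Subtract the tangent of $\phi$ at $0$, and normalize $c(0)=1$. Write $D(p,q)=\xi(p)\cdot\eta(q)$, where

$$
\xi(p)=(1,\ p,\ \phi(p)),\qquad \eta(q)=\big(q\cdot\nabla\phi(q)-\phi(q),\ -\nabla\phi(q),\ 1\big).
$$

Lemma 4 says that $\xi(p)\cdot c(q)\eta(q)=\xi(q)\cdot c(p)\eta(p)$. The vectors $\xi(p)$ span $\mathbb R^{N+2}$, because $\phi$ is not affine. Hence there is a unique symmetric matrix $M$ with

$$
c(q)\eta(q)=M\xi(q). \tag{9}
$$

Evaluation at $q=0$ shows that

$$
M=\begin{pmatrix}0&0&1\\0&-H&b\\1&b^{\top}&\kappa\end{pmatrix}
$$

for a symmetric matrix $H$, a vector $b$ and a real number $\kappa$. Put $w(p)=1+b\cdot p$, $H(p,q)=p^\top Hq$ and $S_q(p)=D(p,q)-\phi(p)$. The last coordinate of (9), the identity $D(p,p)=0$, and the product of (9) with $\xi(p)$ give, respectively,

$$
\begin{gathered}
c=w+\kappa\phi,\qquad H(p,p)=2w(p)\phi(p)+\kappa\phi(p)^2,\\
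c(q)S_q(p)=\phi(q)w(p)-H(p,q).
\end{gathered}\tag{10}
$$

The second identity, for small $p\ne0$, shows that $H$ is positive definite. Hence $M$ is invertible. That identity is also a polynomial equation for $\phi$ whose derivative in $\phi$ is $2c>0$. So $\phi$ is real analytic on $U$.

Every point of $\Omega$ has such a neighbourhood, so $\phi$ is analytic on $\Omega$. With $c=w+\kappa\phi$, identities (9) and (10) extend to all of $\Omega$. The function $c$ never vanishes, because $M\xi\ne0$, so it stays positive. Moreover,

$$
c(p)^2=w(p)^2+\kappa H(p,p).
$$

If $\kappa\le0$, this forces $w>0$ on $\Omega$. Eliminating $\phi$ from (10), we obtain

$$
S_q(p)=\begin{cases}
\dfrac{w(p)H(q,q)}{2w(q)^2}-\dfrac{H(p,q)}{w(q)}, & \kappa=0,\\[10pt]
\dfrac{w(p)}{\kappa}-\dfrac{w(p)w(q)+\kappa H(p,q)}{\kappa\,c(q)}, & \kappa\ne0.
\end{cases}\tag{11}
$$

Rescaling $\phi$ makes $\kappa\in\{-1,0,1\}$. Then (11) agrees with (3), up to a positive factor and a term independent of the model.

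### A.6 Construction of the Kernel

*Boundaries.* Let $F\subset\mathcal P$ be the convex hull of finitely many distributions, with $\dim F\ge3$. Apply the preceding results to its relative interior $\Omega$. The formula $c^2=w^2+\kappa H$ extends $c$ continuously to $F$. We claim that $c>0$ on $F$.

This is clear if $\kappa>0$. Suppose that $\kappa\le0$ and $c(z)=0$, so that $z\ne0$. Then (11) gives $S_q(p)\to+\infty$ as $q\to z$, for each $p\in\Omega$. For $\kappa<0$, this uses $w(p)w(z)+\kappa H(p,z)>0$, which follows from Cauchy–Schwarz. Thus $d(p,z)\ge d(p,r)$ for all $p,r\in\Omega$. Letting $p\to z$ gives a contradiction.

The formula $\phi=(c-w)/\kappa$, or $\phi(p)=H(p,p)/(2w(p))$ when $\kappa=0$, now extends $\phi$ analytically to an open convex neighbourhood of $F$ in its affine hull. The identities above persist there. They give

$$
\frac{D(p,q)}{c(p)}=\begin{cases}
\dfrac12\Big\|\dfrac p{w(p)}-\dfrac q{w(q)}\Big\|_H^2,&\kappa=0,\\[10pt]
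\dfrac1\kappa\Big(1-\dfrac{w(p)w(q)+\kappa H(p,q)}{c(p)c(q)}\Big),&\kappa\ne0.
\end{cases}
$$

This is symmetric. It is positive for $p\ne q$, by the Cauchy–Schwarz inequality or its reversed Lorentzian form. Hence the extension is strictly convex, and the computation in Section A.5 may be based at any point of $F$.

The equivalence of $d$ and $D$ also extends to $F$. Suppose that $d(p,q)\le d(p,r)$ with $q\ne p$. Moving $q$ slightly towards $p$ makes the inequality strict. Approximation from $\Omega$ then gives the weak inequality for $D$, and we let the displacement tend to zero. The same argument works with $d$ and $D$ exchanged.

*Gluing.* Fix any distinct $o,o'\in\mathcal P$, and consider only polytopes $F$ as above that contain both. Normalize each $\phi_F$ to have value and gradient zero at $o$, and value one at $o'$. By the uniqueness in Lemma 2, these functions agree on nested polytopes. So do the associated $H,b,\kappa$, because $\phi$ determines $c(p)=D(p,o)/D(o,p)$ and hence $M$.

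We obtain an inner product $H$ and a linear functional $b$ on $\operatorname{span}(\mathcal P-o)$, and a single number $\kappa$. We rescale so that $\kappa\in\{-1,0,1\}$. With $p=P-o$, the scores (11) rank models as $d$ does on all of $\mathcal P$. Put

$$
k(x,y)=H(\delta_x-o,\delta_y-o),\qquad w(x)=1+b(\delta_x-o).
$$

In setting (F), this completes the proof.

*Continuity in setting (W).* We have $S_o=0$. For $Q\ne o$, the sets $\{S_Q\le0\}$ and $\{S_Q\ge0\}$ are therefore nulls, so they are closed. Also $S_Q(Q)<0<S_Q(o)$. Every other sublevel or superlevel set of $S_Q$ is the preimage of one of these two sets under mixing with $Q$ or with $o$. Thus $S_Q$ is continuous.

Apply the last identity in (10) to $q$ and to $q/2$. Since $\phi(q)>2\phi(q/2)$, it follows that $w$ and $H(\cdot,q)$ are continuous.

A continuous affine function $A$ on $\mathcal P$ is the integral of the bounded continuous function $x\mapsto A(\delta_x)$. For boundedness, note that $(1-\lambda_j)o+\lambda_j\delta_{x_j}\to o$ for all points $x_j$ and all $\lambda_j\to0$. The integral formula then follows from the density of finitely supported measures.

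Hence $w$ is bounded and continuous, with $w(P-o)=w_P$. The kernel $k$ is separately continuous, and so it is Borel measurable. It satisfies $H(P-o,Q-o)=\iint k\,dP\,dQ$ as an iterated integral.

Finally, each functional $\nu\mapsto\int k(x,y)\,d\nu(y)$ is bounded on the Banach space of finite signed measures. For each $\nu$, their values are bounded in $x$. By the uniform boundedness principle, $k$ is bounded. This proves Theorem 1. ∎

## B Uniqueness and Optimality of the MMD

### B.1 Proof of Theorem 2

A test as in (i) makes all nulls convex, so the construction of Appendix A applies. Suppose that $\kappa\ne0$. Work in the relative interior of a polytope $F$ as in Section A.6. The expression

$$
G(P,Q)=w_Pw_Q+\kappa H(P-o,Q-o)
$$

extends to a bilinear form on the linear span of $F$. It is nondegenerate, because $(w_P,P-o)$ extends to a linear coordinate system on that span.

The function $\mathrm E\psi-\alpha$ is affine in $P$ and polynomial in $Q,R$. So it equals $G(P,v(Q,R))$ for a polynomial map $v$. For $Q\ne R$, it has the same sign as $S_Q(P)-S_R(P)$. By (11),

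$$
v(Q,R)=\lambda(Q,R)\Big(\frac R{c_R}-\frac Q{c_Q}\Big),\qquad\lambda(Q,R)\ne0.
$$

Fix $R$ and a nonzero linear functional $f$ with $f(R)=0$. Write $v(\mathcal X)$ for the total mass of $v$. Wherever $f(Q)\ne0$,

$$
\frac{c_Q}{c_R}=1-\frac{f(Q)\,v(\mathcal X)}{f(v)}.
$$

Thus $c_Q$ is a rational function of $Q$ on an open set. Its square $G(Q,Q)$ is a polynomial of degree at most two, so $c_Q$ is affine. Then $G$ has rank one, which is a contradiction. This proves (i).

A score $g$ as in (ii) gives a test as in (i), so $\kappa=0$. The functions $S'_Q(P)=\mathrm E\,g(X,Y_{1:n})$ form a representation on the relative interior of every $F$. By (4) and continuity,

$$
S'_Q-S'_R=\lambda(S_Q-S_R)\quad\text{on }F.
$$

The constant $\lambda>0$ does not depend on $F$, since every $F$ contains $o$ and $o'$.

Taking $R=o$ and $P=Q$ shows that $\phi$ is a polynomial on $F$. The identity $H(q,q)=2w(q)\phi(q)$ therefore holds on the whole affine hull. If $w$ were not constant, it would vanish at some $q\ne0$, contradicting the positive definiteness of $H$. Hence $w\equiv1$, and $S_Q(P)-S_R(P)$ is one half of (1). Rescaling the kernel proves (ii). ∎

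### B.2 Proof of Corollary 1

Suppose that all nulls are convex, and take $o=\delta_x$ in Section A.6. Then $\mu_o=0$ and $w_o=1$. Near $o$, each distance $d_\kappa(o,Q)$ is a strictly increasing function of $\|\mu_Q\|/w_Q$.

Arbitrarily close to $o$, there are nondegenerate segments that avoid $o$ and on which $\mathrm E_Qf$ is constant. On such a segment $d(o,\cdot)$ is constant, so $\|\mu_Q\|$ is a constant multiple of the affine function $w_Q$. Strict convexity of the Hilbert norm puts the segment on a ray from $o$. This contradicts radial monotonicity. ∎

### B.3 Proof of Theorem 3

An MMD satisfying the stated inequalities has convex nulls and tracks the norm within $\Lambda$. For the converse, Lemma 2 lets us assume that $d=D$.

By the theorem of Alexandrov and Mignot, the gradient of a convex function is differentiable almost everywhere (see Rockafellar and Wets, 1998, Chapters 12–13). At such a point $p$, there is a positive semidefinite form $H$ with

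$$
D(p,p+tx)=\tfrac12t^2H(x,x)+o(t^2).
$$

Tracking gives $H(x,x)\le H(y,y)$ whenever $\Lambda\|x\|_*<\|y\|_*$. On the unit sphere of the norm, the maximum of $H(x,x)$ is therefore at most $\Lambda^2$ times its minimum. If $H\ne0$, normalize the maximum to one. Then $k(x,y)=H(\delta_x-p,\delta_y-p)$ is the required kernel.

It remains to exclude a Hessian that vanishes almost everywhere, which strict convexity alone does not do. We adapt Gehring's (1962) argument for absolute continuity on lines; compare Kovalev and Maldonado (2005).

By equivalence of norms, there is $A\ge1$ such that $|y|\ge A|x|$ implies $D(p,p+x)\le D(p,p+y)$. Fix a closed cube in $\Omega$ with an edge in the unit direction $e$, and put $g=\partial_e\phi$. For a short interval $J=[x,x+he]$ meeting the cube, let $\Delta_J=g(x+he)-g(x)$ and $p=x-he$. Then

$$
D(p,x+he)=\int_0^{2h}t\,dg(p+te)\ge h\Delta_J.
$$

For $|q-p|=2Ah$, it follows that

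$$
h\Delta_J\le D(p,q)\le(\nabla\phi(q)-\nabla\phi(p))\cdot(q-p)\le2Ah\,|\nabla\phi(q)-\nabla\phi(p)|.
$$

Since $\nabla\phi$ is a homeomorphism, the image of the ball $B(p,2Ah)$ contains a ball of radius $\Delta_J/(2A)$. Let $\nu(E)=\operatorname{vol}(\nabla\phi(E))$, restricted to a compact neighbourhood of the cube. This is a finite measure, and

$$
\Delta_J^N\le C\,\nu(B(p,2Ah)).
$$

Apply the differentiation theorem for finite measures to the projection of $\nu$ onto $e^\perp$. For almost every line parallel to $e$, the tube of radius $h$ around the line has $\nu$-measure $O(h^{N-1})$.

On such a line, take a finite union of intervals in the cube, of total length $\tau$. For small $h$, cover it by $n$ grid intervals $J$ of length $h$, with $nh\le2\tau$. The corresponding balls have bounded overlap and lie in the tube of radius $2Ah$. Hölder's inequality gives

$$
\sum_J\Delta_J\le n^{1-1/N}\Big(\sum_J\Delta_J^N\Big)^{1/N}\le C'(nh)^{1-1/N}\le C''\tau^{1-1/N},
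$$

where the constants may depend on the line but not on the intervals.

Thus $g$ is absolutely continuous on almost every such line within the cube. It is strictly increasing on each line, so its derivative is positive on a subset of positive length. By Fubini's theorem, $\nabla\phi$ is differentiable at some point where this derivative is positive. At that point $H\ne0$, which completes the proof. ∎
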